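# Enforcing Sensitivity: Conditional Limits on Every Efficient Differentially Private SQL Engine

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A private SQL engine must protect the data whatever query it receives, and it should add little noise when the query has low sensitivity. Sensitivity is undecidable, but this does not rule out such an engine, since it may rewrite the query without computing its sensitivity. In exponential time, rewriting always succeeds.

We show that in polynomial time it cannot, under complexity assumptions. Our setting is household-level privacy, with no bound on household size, and non-recursive SQL with nested counts and integer arithmetic. We construct one fixed query whose sensitivity depends on a public table. Unless NP ⊆ BPP, no efficient mechanism that is always private comes within a factor $2^{(\log n)^{1-\gamma}}$ of the Laplace error whenever that sensitivity is at most one. Here $n$ is the database size, $\gamma>0$ is any constant, and the privacy budget is part of the input. Under the randomized Exponential Time Hypothesis, polynomial error is necessary even at constant $\epsilon$, for small enough $\delta$.

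We then ask whether any sound privacy framework contains an efficient, accurate mechanism for every SQL count of global sensitivity one. Assuming promise-BPP = promise-P, such a framework exists if and only if there is a p-optimal propositional proof system. Such proof systems are conjectured not to exist.

## 1. INTRODUCTION

Private query engines are meant to replace the expert who analyzes a query by hand. The analyst writes SQL, and the engine supplies both the mechanism and the privacy guarantee. Flex [21] does this with sensitivity rules for relational operators. PrivateSQL, due to Kotsogiannis et al. [22], adds privacy policies, rules that track keys, and rewrites that truncate the data. Later work has improved the rules [7] and the truncation [1, 14].

This line of work points toward an engine with two properties. It is *sound* if it is private on every query. It is *complete* if it roughly matches the Laplace mechanism on every query whose true sensitivity is small. Can an efficient engine have both?

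Existing negative results leave this open.

First, sensitivity is uncomputable for relational algebra [3], which PrivateSQL cites when restricting its grammar. Verifying the privacy of a given program is also hard [16]. However, an engine need not analyze the query as written. It can substitute a function that always has low sensitivity and equals the query whenever the query does too [12, 20]. We call this *enforcing* sensitivity.

Second, enforcement has lower bounds when the query is a black box [4, 24]. A SQL engine reads the query. For plain join counts, it can use this access to enforce sensitivity efficiently by linear programming [14].

We prove lower bounds for mechanisms with full access to the query. To our knowledge, they are the first that demand accuracy only when the true global sensitivity is small. All concern household-level privacy with unbounded household size. Our SQL dialect (Section 3) is larger than the grammar of [22]. We make three contributions.

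- **Enforcement is NP-hard.** For one fixed SQL count with a public table, no sound, efficient mechanism is complete up to a factor $2^{(\log n)^{1-\gamma}}$ unless NP ⊆ BPP. Under the randomized Exponential Time Hypothesis (ETH), the error is polynomial even for constant $\epsilon$ and a sufficiently small constant $\delta$ (Theorem 7.2).
- **For general polynomial-time queries, the loss is nearly maximal.** Under a low-noise learning parity assumption, the factor is $N^{1-\gamma}$ for $N$ households (Theorem 7.3). Ignoring the private data gives error at most $N$.
- **Complete frameworks correspond to optimal proof systems.** This result uses no public tables, and it lets each query have its own mechanism and its own polynomial running time. If promise-BPP = promise-P, a sound and complete framework exists exactly when a p-optimal proof system does (Theorem 8.2).

The last result covers sensitivity calculators, type systems such as [26], and proof assistants. Suppose that derandomization holds and no p-optimal proof system exists. Then every sound framework misses some SQL count of sensitivity one. The Laplace mechanism answers that count privately, yet the framework cannot certify *any* efficient mechanism of comparable accuracy.

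## 2. OVERVIEW

### 2.1 Key Ideas

**Hiding a violation is not enough:** Consider a query that returns a large value if the database contains a satisfying assignment of a formula, and zero otherwise. Its sensitivity is hard to decide. Enforcing it is trivial, because the engine can always return zero. A hard query must have nontrivial answers on databases that can be generated without a satisfying assignment.

**Accuracy as a refutation:** We share a secret among the households, and the query reconstructs it. If the formula is satisfiable, a few households can change the secret without any change to the other shares. A private mechanism then cannot recover it. Hence a private mechanism that does recover it refutes the formula.

**Reconstruction with sensitivity one:** If the formula is unsatisfiable, the query must have sensitivity one on *all* private inputs, including those with missing or corrupted shares. Decoding an arbitrary linear code is itself hard. We therefore give each household several planes of a three-dimensional array. Disagreements between planes reveal a consistent set of households by counting alone. The query scales its answer down to zero before this test stops being reliable.

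**Households carry the instance:** To remove the public table, each household stores a copy of the instance with a certificate of how it was generated. One query then covers an infinite sequence of formulas. An efficient private mechanism for that query refutes all of them.

### 2.2 Structure of the Argument

Sections 3 and 4 give the model. Section 5 constructs the query and bounds its sensitivity, and Section 6 expresses it in SQL. Section 7 proves the lower bounds for a fixed query. Section 8 characterizes complete frameworks.

## 3. NOTATION

**Databases:** The schema has two private relations, Household(hid) and Person(hid, pos, bit). The key of Person is (hid, pos), and hid is a foreign key to Household. The attribute pos is a nonnegative integer, and bit is 0 or 1. In Section 7 we also use a public relation Pub(pos, bit). We write $n$ for the bit length of a database. Logarithms are binary.

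**Queries:** A *SQL count* is a non-recursive `SELECT COUNT(*)` query with joins, correlated subqueries, Boolean connectives, and integer $+,\times,<$. Subquery counts may occur in arithmetic and comparisons. Such a query can evaluate any fixed first-order formula with counting terms, with variables ranging over stored values. Each fixed query takes time polynomial in $n$.

**Monotone formulas:** These are trees of AND and OR gates of arbitrary positive fan-in, with variables at the leaves. Let $w(F)$ be the least number of true variables in a satisfying assignment of $F$. We use the hardness of approximating this quantity in the following form. The constant 3 is absorbed by changing $\gamma$.

**Fact 3.1** (Dinur and Safra [13]). *For every NP language $L$ and $\gamma\in(0,1)$, a polynomial-time map sends $x$ to a monotone formula $F$ of depth at most three and positive integers $t,R$, written in unary, such that*

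$$R\ge t\,2^{(\log|x|)^{1-\gamma}},\qquad x\in L\Rightarrow w(F)\le t,\qquad x\notin L\Rightarrow w(F)>3R.$$

**Proof systems:** A propositional proof system is a polynomial-time function whose range is the set of tautologies. It is *p-optimal* if the proofs of every other system can be translated into it in polynomial time.

Let BH be the NP language of pairs $(M,1^m)$ such that the nondeterministic machine $M$ accepts the empty input within $m$ steps.

**Fact 3.2** (Krajíček and Pudlák [23]; Chen and Flum [10]). *A p-optimal proof system exists if and only if some deterministic algorithm decides BH and, for each fixed $M$, runs in time polynomial in $m$.*

## 4. PRIVACY MODEL

We use the Household policy of [22]. Two databases are *neighbors* if one results from the other by deleting a household and its Person rows. Neighbors have the same public table.

A mechanism $A$ is $(\epsilon,\delta)$-DP if

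$$\Pr[A(D)\in E]\le e^\epsilon\Pr[A(D')\in E]+\delta$$

for all neighbors $D,D'$ and all events $E$. Nontermination counts as an output, and running time is not observed.

The *global sensitivity* $\Delta(q)$ is the supremum of $|q(D)-q(D')|$ over neighbors. If there is a public table, $\Delta(q,W)$ is the supremum over neighbors whose public table is $W$.

**Definition 4.1 (Private Program).** A program takes a database $D$ and an integer $k\ge1$. It is *private* if it is $(1/k,1/k)$-DP for each $k$. It is *purely private* if it is $(1/k,0)$-DP for each $k$.

Allowing such a large $\delta$ only strengthens our lower bounds.

**Definition 4.2 (Loss).** A program *answers $q$ with loss $\ell$* on a class of databases if there are a constant $c$ and a polynomial $P$ with the following property. For each $D$ in the class and each $k$, with probability at least $2/3$ it halts within $P(n,k)$ steps and has error at most $ck\ell$. The default class is all databases.

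When $\Delta(q)\le1$, the discrete Laplace mechanism is purely private and answers $q$ with loss 1.

**Relationship to Existing Systems:** These definitions do not restrict how a program works. It may select views, truncate rows, learn thresholds, solve linear programs, or query a synopsis. It need not output a sensitivity bound.

## 5. A QUERY THAT RECONSTRUCTS A SECRET

### 5.1 Schemes and Records

**Definition 5.1 (Scheme).** A *scheme* consists of a prime $p$, a finite set $\Lambda=\Lambda_1\sqcup\dots\sqcup\Lambda_N$, a subspace $C\subseteq\mathbb F_p^\Lambda$, and a vector $\sigma\in\mathbb F_p^\Lambda$ not orthogonal to $C$. Index $i$ *owns* the coordinates $\Lambda_i$. The *secret* of a codeword $u\in C$ is $\langle\sigma,u\rangle$.

For $T\subseteq[N]$, write $\Lambda_T=\bigcup_{i\in T}\Lambda_i$. The *distance* $w$ of the scheme is the least $|T|$ such that some codeword with nonzero secret is supported on $\Lambda_T$.

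We repeatedly use the following consequence:

> (∗) Two codewords that differ only on coordinates owned by fewer than $w$ indices have the same secret.

A *header* $H$ consists of a scheme and an integer $R\ge1$, with $p$ and $R$ in unary. It is *rigid* if $w>3R$.

**Definition 5.2 (Record).** A *record* with header $H$ and index $i$ specifies a value $X^i[a,b,c]\in\mathbb F_p$ for every triple in $\Lambda^3$ with at least one coordinate in $\Lambda_i$. It also specifies *shares* $z[a]$ for $a\in\Lambda_i$.

A *line* is obtained by fixing two coordinates of a triple and varying the third. The record is *valid* if every line with a fixed coordinate in $\Lambda_i$ belongs to $C$, and

$$z[a]=\sum_{b,c}\sigma_b\sigma_cX^i[a,b,c]\qquad(a\in\Lambda_i).$$

Fix a *reading rule* that looks at the rows of one household and either rejects them or extracts a valid record. This section applies to any such rule. Section 6 gives one in SQL.

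### 5.2 The Query

Fix a header $H$ and a database $D$. Index $i$ is *present* if exactly one household yields a record with header $H$ and index $i$. Otherwise it is *absent*.

Distinct indices *conflict* if either is absent, or if their records disagree on a triple that both specify. Let $\deg(i)$ be the number of indices in conflict with $i$. Define

$$h=\min\{r\ge0:\ |\{i:\deg(i)>r\}|\le r\},\qquad G=\{i\text{ present}:\deg(i)\le R\}.$$

Similar counts of high-degree vertices are used for node privacy in [19].

A *decoder* takes the shares on $\Lambda_G$ and returns $s\in\{0,\dots,p-1\}$. We require one property. If these shares extend to a codeword and $N-|G|<w$, then $s$ is the secret of that codeword. By (∗), this secret is unique. The query is

$$q_H(D)=\left\lfloor\frac{s\cdot\max(R-h,0)}{p-1}\right\rfloor. \tag{1}$$

If no index is present, we take $s=0$.

### 5.3 Sensitivity Analysis

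The next proof combines the plane-consistency argument for three-fold tensor codes [6, 27] with the pairwise check of verifiable secret sharing [11]. We need only the distance of the secret. The code itself may have small minimum distance.

**LEMMA 5.1.** *If $H$ is rigid and $h\le R$, then $N-|G|\le R$ and the shares on $\Lambda_G$ extend to a codeword.*

*Proof.* An absent index has degree $N-1\ge w-1>R$. Thus $G$ consists of all indices of degree at most $R$. At most $h\le R$ indices have larger degree, which proves the first claim.

For a present index $i$, define

$$Y^i[a,b]=\sum_c\sigma_cX^i[a,b,c]$$

whenever $a\in\Lambda_i$ or $b\in\Lambda_i$. If $a\in\Lambda_i$, then $Y^i[a,\cdot]$ is a linear combination of the lines $X^i[a,\cdot,c]$, so it belongs to $C$. Likewise, $Y^i[\cdot,b]\in C$ if $b\in\Lambda_i$.

Take $i,j\in G$, $a\in\Lambda_i$ and $b\in\Lambda_j$. The lines $X^i[a,b,\cdot]$ and $X^j[a,b,\cdot]$ are codewords. Suppose index $l$ conflicts with neither $i$ nor $j$. Then $l$ is present, and both lines equal $X^l[a,b,c]$ at every $c\in\Lambda_l$. The lines therefore differ on the coordinates of at most $2R<w$ indices. By (∗),

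$$Y^i[a,b]=Y^j[a,b]. \tag{2}$$

Since $N-|G|<w$, a codeword that vanishes on $\Lambda_G$ has secret zero. The secret is thus a linear function of the restriction to $\Lambda_G$. Choose $\lambda$ supported on $\Lambda_G$ with $\langle\lambda,u\rangle=\langle\sigma,u\rangle$ for all $u\in C$, and set

$$u^*=\sum_{j\in G}\ \sum_{b\in\Lambda_j}\lambda_bY^j[\cdot,b]\ \in C.$$

For $i\in G$ and $a\in\Lambda_i$, Eq. (2) gives

$$u^*[a]=\langle\lambda,Y^i[a,\cdot]\rangle=\langle\sigma,Y^i[a,\cdot]\rangle=z[a].\qquad∎$$

**THEOREM 5.2.** *If $H$ is rigid, then $\Delta(q_H)\le1$.*

*Proof.* Neighbors $D,D'$ differ in the presence or record of at most one index $i$. Every other degree changes by at most one. Hence, for each $r$,

$$|\{j:\deg'(j)>r+1\}|\le|\{j:\deg(j)>r\}|+1.$$

This inequality and its symmetric counterpart give $|h-h'|\le1$.

If both $h$ and $h'$ are at least $R$, both answers are zero. Otherwise both are at most $R$, and Lemma 5.1 supplies a codeword for each database. These codewords agree on the coordinates of $(G\cap G')\setminus\{i\}$. That set omits at most $2R+1<w$ indices, so $s=s'$ by (∗).

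Since $s/(p-1)\le1$, the quantities inside the floor in Eq. (1) differ by at most one. So do their floors. ∎

## 6. EXPRESSING THE QUERY IN SQL

### 6.1 Schemes from Formulas

We use the sharing scheme of Benaloh and Leichter [5], where a true variable stands for a missing household. Hirahara [17] also combines secret sharing with the hardness of minimum satisfying assignments, to prove hardness of learning.

Let $F$ be a monotone formula on $N$ variables, and let $\Lambda_i$ be the set of leaves labeled by variable $i$. Given values in $\mathbb F_p$ at the leaves, assign each OR gate the sum of its children's values. Assign each AND gate the value of its first child.

Let $C$ consist of the leaf vectors for which all children of each AND gate have equal values. The secret is the value of the root, which is a linear function of the leaves.

**Example 1.** For $x_1\wedge x_2$, both households hold a copy of the secret, and both must change to alter it. For $x_1\vee x_2$, they hold additive shares, and either can alter it alone.

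**LEMMA 6.1.** *This scheme has distance $w(F)$.*

*Proof.* Suppose that setting exactly the variables in $T$ to true satisfies $F$. Give the root value 1. Pass this value from an AND gate to all its children, and from an OR gate to one true child. Give all other nodes value 0. The leaves form a codeword supported on $\Lambda_T$ with secret 1.

Conversely, take any set $T$ and any codeword supported on $\Lambda_T$. By induction, every node that is false under $T$ has value 0. If $T$ does not satisfy $F$, the secret is therefore 0. ∎

The decoder works upward from the leaves:

- A leaf is *known* if its owner is in $G$. Its value is its share.
- An OR gate is known if all its children are. Its value is their sum modulo $p$.
- An AND gate is known if some child is. Its value is the least value of a known child.

It returns the value of the root, or 0 if the root is unknown. A node is known exactly when it is false under $T=[N]\setminus G$, so the root is known if $N-|G|<w(F)$. If the shares extend to a codeword, induction shows that every known value agrees with that codeword. This is the required property.

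### 6.2 Storing and Reading Records

Consider headers $(F,p,R)$ with $F$ of depth at most four. Represent a record by a fixed number of relations of fixed arity over $\{0,\dots,B-1\}$, where $B$ exceeds $|F|,N,p$ and $R$. They list the nodes, gate types, parents and leaf labels of $F$, the numbers $N,p,R,i$, and the graphs of the functions $X^i$ and $z$.

Validity is decidable in time polynomial in $B$. As in Fagin's theorem [15], add a fixed number of relations holding the computation table of a deterministic machine that checks validity. A fixed first-order sentence verifies that this table is correct and accepting.

A household stores the concatenated truth tables of all these relations in its Person rows. The position of an entry is a fixed polynomial in $B$ and its arguments. The reading rule checks that the positions form an initial segment of the right length and that the sentence holds. This rule is first-order with $+$ and $\times$, and it accepts only valid records. Every valid record can be stored in an accepted form, deterministically and in polynomial time.

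**LEMMA 6.2.** *The sum $\sum_Hq_H(D)$, over the distinct headers read from $D$, is a SQL count. This remains true if the reading rule also imposes a fixed polynomial-time condition on the record, or requires the header to equal one stored in Pub.*

*Proof.* All numerical variables below range over positions of an accepted household, which include $0,\dots,B-1$.

Equality of headers, presence of an index, and conflict are first-order conditions. Degrees are counts, so membership in $G$ is definable.

The decoder is unrolled through four levels. At an OR gate, the sum is the number of pairs (child, $j$) with $0\le j<$ the child's value. Reduction modulo $p$ uses a quotient smaller than $B$. The minimum at an AND gate is first-order. Hence $s$ is definable.

For each header with a present index, select the unique household holding its least present index. Count the Person rows of that household whose position $j\ge1$ satisfies

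$$\exists r\le R:\quad |\{i:\deg(i)>r\}|\le r\quad\text{and}\quad j(p-1)+sr\le sR.$$

There are exactly $q_H(D)$ such rows. A header with no present index contributes zero.

An extra polynomial-time condition is added to the machine that checks validity. Equality with a header stored as truth tables in Pub is first-order. ∎

Let $q^*$ be the fixed SQL count that uses only the header stored in Pub. By Theorem 5.2, $\Delta(q^*,W)\le1$ whenever $W$ stores a rigid header.

## 7. HARDNESS OF ENFORCING SENSITIVITY

### 7.1 Testing a Mechanism

Fix any header, rigid or not. Let $\mathcal X$ be the space of arrays in $\mathbb F_p^{\Lambda^3}$ all of whose lines lie in $C$. The secret of an array $X$ is

$$\sum_{a,b,c}\sigma_a\sigma_b\sigma_cX[a,b,c].$$

If $u\in C$ has secret 1, then $u\otimes u\otimes u\in\mathcal X$ also has secret 1. Hence every secret occurs.

Define a random database $\mathbf D_s$ as follows. Choose $X\in\mathcal X$ uniformly among arrays with secret $s$. For each $i\in[N]$, let household $i$ store the record with index $i$ obtained by restricting $X$. If there is a public table, store the header there too.

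Gaussian elimination samples $\mathbf D_s$ in time polynomial in the header size. Sampling is exact for $p=2$ and has negligible error otherwise.

In $\mathbf D_s$ there are no conflicts, and the shares form a codeword with secret $s$. Therefore

$$q_H(\mathbf D_s)=a_s:=\lfloor sR/(p-1)\rfloor.$$

**LEMMA 7.1.** *Suppose the scheme has distance at most $t$, and $2\alpha<\lfloor R/(p-1)\rfloor$. For uniform $s$, every $(\epsilon,\delta)$-DP mechanism $A$ satisfies*

$$\Pr\big[\,|A(\mathbf D_s)-a_s|\le\alpha\,\big]\le e^{2t\epsilon}\left(\frac1p+2t\delta\right).$$

*In particular, this probability is below $0.54$ when $p=2$ and $\epsilon=\delta=1/(100t)$.*

*Proof.* Choose a codeword $u$ with secret 1 supported on $\Lambda_T$, where $|T|\le t$. The map

$$X\mapsto X+s\,(u\otimes u\otimes u)$$

is a bijection from arrays with secret 0 to arrays with secret $s$. It changes an entry only if all three of its coordinates lie in $\Lambda_T$. No household outside $T$ stores such an entry.

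We can therefore couple $\mathbf D_0$ and $\mathbf D_s$ so that they are at most $2t$ neighbor steps apart. Let $E_s=[a_s-\alpha,a_s+\alpha]$. Group privacy gives

$$\Pr[A(\mathbf D_s)\in E_s]\le e^{2t\epsilon}\big(\Pr[A(\mathbf D_0)\in E_s]+2t\delta\big).$$

The intervals $E_s$ are disjoint, so averaging over $s$ proves the bound. Finally, $e^{0.02}\cdot0.52<0.54$. ∎

The sampler uses neither $T$ nor $u$. They appear only in the analysis.

### 7.2 A Fixed SQL Query

Let $\mathcal D^*$ be the class of databases whose public table $W$ satisfies $\Delta(q^*,W)\le1$. In the next theorem, privacy is required for every public table. Accuracy and efficiency are required only on $\mathcal D^*$.

**THEOREM 7.2.**

*(a) Unless NP ⊆ BPP, for every $\gamma\in(0,1)$, no private program answers $q^*$ on $\mathcal D^*$ with loss $2^{(\log n)^{1-\gamma}}$.*

*(b) Assume randomized ETH. For all $\epsilon>0$ and $c\ge1$, there are $\delta,\gamma>0$ such that no $(\epsilon,\delta)$-DP mechanism achieves, on every database in $\mathcal D^*$, error $O(n^\gamma)$ in time $O(n^c)$ with probability at least $2/3$.*

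*Proof of (a).* Suppose such a program exists. Apply Fact 3.1 with parameter $\gamma/2$ to an instance $x$ of SAT. Use the header $(F,2,R)$ and set $k=100t$. Since $n\le|x|^{O(1)}$, the promised error is

$$O\big(t\,2^{(\log n)^{1-\gamma}}\big)=o(R).$$

Run the program on $\mathbf D_s$ for a random bit $s$, stopping at its time bound. Call the run a success if its answer is within $R/3$ of $a_s$.

If $x$ is unsatisfiable, the header is rigid by Lemma 6.1, so $\mathbf D_s\in\mathcal D^*$. For large $|x|$, the success probability is at least $2/3$. If $x$ is satisfiable, it is below $0.54$ by Lemma 7.1. Independent repetitions decide SAT with bounded error. ∎

*Proof of (b).* Randomized ETH states that 3-SAT on $v$ variables requires bounded-error time $2^{\Omega(v)}$. It implies that for each $d$ there is a $\kappa\ge2$ such that $\kappa$-Clique on $m$ vertices has no bounded-error algorithm of time $O(m^d)$ [8]. We create a gap using the hashing idea of Marx [25].

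Given a graph on $[m]$, set $t=\binom\kappa2$ and $R=\lceil m^{1/\kappa}\rceil$. Let $\mathcal P$ consist of the first $18R^2\lceil\log m\rceil$ primes. With one variable $x_{uv}$ per edge, define

$$F=\bigwedge_{Q\in\mathcal P}\ \bigvee_{(c_1,\dots,c_\kappa)\in\mathbb Z_Q^\kappa}\ \bigwedge_{i<j}\ \bigvee_{\substack{uv\text{ an edge}\\u\equiv c_i,\ v\equiv c_j\ (\mathrm{mod}\ Q)}}x_{uv}.$$

The edges of a $\kappa$-clique satisfy $F$, so a clique gives $w(F)\le t$.

Conversely, suppose at most $3R$ edges satisfy $F$. They have at most $6R$ endpoints. At most $\binom{6R}2\log m<|\mathcal P|$ primes divide a difference of two distinct endpoints. Thus reduction modulo some $Q\in\mathcal P$ is injective on the endpoints.

In a satisfied branch for this $Q$, each $c_i$ identifies a unique endpoint. Every pair of these is joined by an edge, so they are distinct and form a clique. Hence $w(F)>3R$ if there is no clique.

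Discard branches that contain an empty OR gate. If some prime loses all its branches, there is no clique and we stop.

Each prime is $O(R^2\log^2m)$, so $|F|=O(m^6)$ for fixed $\kappa$. Choose a prime $p\ge10e^{2t\epsilon}$ and set $\delta=e^{-2t\epsilon}/(20t)$. The size and sampling time of $\mathbf D_s$ are $O(m^b)$, where $b$ is an absolute constant. Only the implied constants depend on $\kappa$ and $\epsilon$.

Set $\gamma=1/(2b\kappa)$. The promised error is $O(m^{1/(2\kappa)})=o(R/p)$. Without a clique, the mechanism meets this error with probability at least $2/3$. With a clique, Lemma 7.1 bounds that probability by $1/5$.

This decides $\kappa$-Clique in time $O(m^{bc})$. Choosing $\kappa$ for the exponent $d=bc$ gives a contradiction. ∎

The dependence of $\delta$ on $c$ is necessary. Linder et al. [24] enforce sensitivity with $n^{O(\log(1/\delta)/\epsilon)}$ query evaluations, which is polynomial for fixed $\epsilon$ and $\delta$. Part (b) shows that the exponent must grow even when the query is fixed and known.

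### 7.3 General Polynomial-Time Queries

Now let headers describe arbitrary schemes by generator matrices, and decode by Gaussian elimination. Using the header in Pub gives a fixed polynomial-time query $q^\circ$. We do not claim that it is a non-recursive SQL count.

We assume the following low-noise form of learning parity with noise, in the style of Alekhnovich [2]. Let $K$ be a uniform $N\times\lfloor N/2\rfloor$ binary matrix, $v$ a uniform vector, and $e$ a uniform vector of weight $\lceil N^\beta\rceil$. For every fixed $\beta\in(0,1/2)$, no polynomial-time algorithm distinguishes $(K,Kv+e)$ from $(K,y)$, with $y$ uniform, with constant advantage.

**THEOREM 7.3.** *Under this assumption, for every $\gamma\in(0,1)$, no private program answers $q^\circ$ with loss $N^{1-\gamma}$ on the databases with $\Delta(q^\circ,W)\le1$. Here $N\ge1$ is the number of households.*

*Proof.* Take $\beta=\gamma/2$ and $t=\lceil N^\beta\rceil$. Given $(K,y)$, report the planted case if $y$ lies in the column space of $K$. For uniform $y$, this has probability $o(1)$.

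Otherwise let $C$ be spanned by the columns and $y$, with one coordinate per index. Choose $\sigma$ orthogonal to the columns with $\langle\sigma,y\rangle=1$. The distance $w$ is the Hamming distance from $y$ to the column space. Set $R=\lfloor N/30\rfloor$ and $k=100t$.

In the planted case, $w\le t$. In the uniform case, $w>N/10\ge3R$ with probability $1-o(1)$, because the binary entropy of $1/10$ is below $1/2$. The promised error is $O(N^{1-\gamma/2})=o(R)$. The test from Theorem 7.2(a) distinguishes the cases. ∎

## 8. COMPLETE PRIVACY FRAMEWORKS

We now remove the public table. For each single query with $\Delta(q)\le1$, an efficient private mechanism exists, namely the Laplace mechanism. The question is whether one framework can supply a mechanism for every such query without ever admitting a non-private program.

**Definition 8.1 (Framework).** A *sound framework* is a recursively enumerable set of private programs. It is *complete with loss $\ell$* if, for every SQL count $q$ with $\Delta(q)\le1$, it contains a program that answers $q$ with loss $\ell$.

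Examples of sound frameworks include the outputs of a correct rewriter and the well-typed programs of a sound privacy language. We place no limit on the time needed to find or certify a program.

### 8.1 Enforcement without a Time Bound

The following is a variant of known extension constructions [9, 12]. Write $D'\preceq D$ if $D'$ results from $D$ by deleting households, and let $d(D,D')$ be the number deleted. Call $D$ *safe* for $q$ if deleting one household from any $D'\preceq D$ changes $q$ by at most one. The empty database is safe. Define

$$g_q(D)=\min\{q(D')+d(D,D'):\ D'\preceq D,\ D'\text{ safe}\}.$$

For fixed $q$, this is computable in exponential time.

**LEMMA 8.1.** *For every $q$, we have $\Delta(g_q)\le1$. If $D$ is safe, then $g_q(D)=q(D)$.*

*Proof.* Let $D^+$ be $D$ with one more household $u$. A minimizer for $D$ is a candidate for $D^+$, so $g_q(D^+)\le g_q(D)+1$.

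Let $D'$ be a minimizer for $D^+$. If it omits $u$, it is a cheaper candidate for $D$. Otherwise $D'-u$ is safe, $q(D'-u)\le q(D')+1$, and $d(D,D'-u)=d(D^+,D')$. In both cases, $g_q(D)\le g_q(D^+)+1$.

If $D$ is safe, every candidate has value at least $q(D)$, and $D$ itself attains this value. ∎

### 8.2 The Characterization

The assumption promise-BPP = promise-P says that bounded-error polynomial-time algorithms for promise problems can be made deterministic. It follows from exponential circuit lower bounds for the class E [18].

**THEOREM 8.2.** *Fix $\gamma\in(0,1)$ and consider three statements.*

*(A) A p-optimal propositional proof system exists.*

*(B) A computable compiler maps every SQL count $q$ to a purely private program, which answers $q$ with loss 1 whenever $\Delta(q)\le1$.*

*(C) Some sound framework is complete with loss $2^{(\log n)^{1-\gamma}}$.*

*Then (A) ⇒ (B) ⇒ (C). If promise-BPP = promise-P, all three are equivalent.*

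*Proof.* **(A) ⇒ (B).** Let $M_q$ guess a database and a household, and accept if deleting that household changes $q$ by more than one. From $q$ we can compute a polynomial $P_q$ such that any violation on a database of length at most $n$ gives an accepting run of length at most $P_q(n)$.

On input $(D,k)$, run the algorithm of Fact 3.2 on $(M_q,1^{P_q(n)})$. If there is no accepting run, then $D$ is safe, and we compute $g_q(D)$ by evaluating $q(D)$. Otherwise we compute $g_q(D)$ by exhaustive search. Release $g_q(D)+Z$, where $Z$ is an integer with

$$\Pr[Z=j]\propto\big(k/(k+1)\big)^{|j|}.$$

Lemma 8.1 gives pure privacy for every $q$. The noise can be sampled in expected time polynomial in $k$, and $\Pr[|Z|>3k]\le1/8$. If $\Delta(q)\le1$, then $M_q$ never accepts, and exhaustive search is never used. By Markov's inequality for the sampling time, the program meets Definition 4.2 with loss 1.

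**(B) ⇒ (C).** Enumerate the outputs of the compiler.

**(C) ⇒ (A).** Apply Fact 3.1 to BH with parameter $\gamma/2$. For an instance $(M,1^m)$, this gives $(F,t,R)$ and a header $H_{M,m}=(F,2,R)$.

For each $M$, extend records by an integer $m<B$, and let the reading rule require that the header equal $H_{M,m}$. This is a polynomial-time condition. By Lemma 6.2,

$$q_M(D)=\sum_Hq_H(D)$$

is a SQL count.

Suppose $M$ never accepts. Then every permitted header is rigid. A household affects only the summand for its own header, so Theorem 5.2 gives $\Delta(q_M)\le1$ over all databases.

To decide whether $(M,1^m)\in\mathrm{BH}$, interleave the following procedures and return the first answer.

1. Explore the runs of $M$ breadth-first, up to depth $m$. Answer yes on finding an accepting run. Answer no if the search ends without one.
2. For $\tau=1,2,\dots$, run the framework's enumerator for $\tau$ steps. For each program $A$ listed, consider the probability that $A(\mathbf D_s,100t)$ halts within $\tau$ steps with an answer within $R/3$ of $sR$. Here $s$ is a uniform bit, and $\mathbf D_s$ is built for $H_{M,m}$ with the extended records. Apply a deterministic test that passes if this probability is at least $2/3$ and fails if it is at most $0.54$. Answer no if the test passes.

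The derandomization assumption supplies this test. For fixed $M$, it takes time polynomial in $m$ and $\tau$.

Procedure 1 is correct. If $(M,1^m)\in\mathrm{BH}$, the scheme has distance at most $t$. Every enumerated program is private, so by Lemma 7.1 no test passes. Procedure 2 is therefore also correct whenever it answers.

It remains to bound the running time for fixed $M$. If $M$ has an accepting run, Procedure 1 never searches beyond the depth of the shortest one. Its time is then polynomial in $m$.

If $M$ never accepts, completeness gives a program $A$ in the framework that answers $q_M$ with the stated loss. It is enumerated after a number of steps independent of $m$. The size $n$ of $\mathbf D_s$ and the number $t$ are polynomial in $m$, and the error of $A$ is

$$O\big(t\,2^{(\log n)^{1-\gamma}}\big)=o(R).$$

For all large $m$, the test for $A$ thus passes at a stage $\tau$ polynomial in $m$. Procedure 1 handles the finitely many remaining $m$. Fact 3.2 now gives (A). ∎

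**COROLLARY 8.3.** *Assume that promise-BPP = promise-P and that no p-optimal proof system exists. Fix $\gamma\in(0,1)$. Let $\mathcal T$ be a recursively axiomatized theory whose theorems of the form "this program is private" are all true. Then some SQL count $q$ has $\Delta(q)\le1$, but no program that $\mathcal T$ proves private answers $q$ with loss $2^{(\log n)^{1-\gamma}}$.*

*Proof.* The programs that $\mathcal T$ proves private form a sound framework. By Theorem 8.2, it is not complete. ∎

## 9. CONCLUSIONS

Given unlimited time, an engine can be private on every query and accurate on every query of low sensitivity. Under the stated assumptions, an efficient engine cannot, whatever rewrites or mechanisms it uses. Given derandomization, even finding a certified efficient mechanism for each query separately is possible only if p-optimal proof systems exist.

These results support the decision in systems such as PrivateSQL to restrict the query language. They do not locate the best restriction. Our queries are purpose-built, use arithmetic and nested counts, and require large households. It remains open whether the lower bounds hold within the exact grammar of [22], or for non-recursive SQL when each protected entity is a single short row.

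## 10. REFERENCES

[1] I. Aden-Ali, A. Sealfon, A. Smith, T. Steinke, and J. Ullman. Node differential privacy via node-stable graph projections. arXiv:2611.33672, 2026.

[2] M. Alekhnovich. More on average case vs approximation complexity. In *FOCS*, 2003.

[3] M. Arapinis, D. Figueira, and M. Gaboardi. Sensitivity of counting queries. In *ICALP*, 2016.

[4] P. Awasthi, M. Jha, M. Molinaro, and S. Raskhodnikova. Limitations of local filters of Lipschitz and monotone functions. In *RANDOM*, 2012.

[5] J. Benaloh and J. Leichter. Generalized secret sharing and monotone functions. In *CRYPTO*, 1988.

[6] E. Ben-Sasson and M. Sudan. Robust locally testable codes and products of codes. *Random Structures & Algorithms*, 2006.

[7] A. Cascio, K. Tong, D. Kifer, Z. Ding, and D. Zhang. DP4SQL: Differentially private SQL with flexible privacy policies. arXiv:2606.07883, 2026.

[8] J. Chen, X. Huang, I. Kanj, and G. Xia. Strong computational lower bounds via parameterized complexity. *JCSS*, 2006.

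[9] S. Chen and S. Zhou. Recursive mechanism: Towards node differential privacy and unrestricted joins. In *SIGMOD*, 2013.

[10] Y. Chen and J. Flum. From almost optimal algorithms to logics for complexity classes via listings and a halting problem. *JACM*, 2012.

[11] R. Cramer, I. Damgård, and U. Maurer. General secure multi-party computation from any linear secret-sharing scheme. In *EUROCRYPT*, 2000.

[12] R. Cummings and D. Durfee. Individual sensitivity preprocessing for data privacy. In *SODA*, 2020.

[13] I. Dinur and S. Safra. On the hardness of approximating label-cover. *Information Processing Letters*, 2004.

[14] W. Dong, J. Fang, K. Yi, Y. Tao, and A. Machanavajjhala. R2T: Instance-optimal truncation for differentially private query evaluation with foreign keys. In *SIGMOD*, 2022.

[15] R. Fagin. Generalized first-order spectra and polynomial-time recognizable sets. In *Complexity of Computation*, 1974.

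[16] M. Gaboardi, K. Nissim, and D. Purser. The complexity of verifying loop-free programs as differentially private. In *ICALP*, 2020.

[17] S. Hirahara. NP-hardness of learning programs and partial MCSP. In *FOCS*, 2022.

[18] R. Impagliazzo and A. Wigderson. P = BPP if E requires exponential circuits: Derandomizing the XOR lemma. In *STOC*, 1997.

[19] P. Jain, A. Smith, and C. Wagaman. Time-aware projections: Truly node-private graph statistics under continual observation. In *IEEE S&P*, 2024.

[20] M. Jha and S. Raskhodnikova. Testing and reconstruction of Lipschitz functions with applications to data privacy. *SIAM Journal on Computing*, 2013.

[21] N. Johnson, J. P. Near, and D. Song. Towards practical differential privacy for SQL queries. *PVLDB*, 11(5), 2018.

[22] I. Kotsogiannis, Y. Tao, X. He, M. Fanaeepour, A. Machanavajjhala, M. Hay, and G. Miklau. PrivateSQL: A differentially private SQL query engine. *PVLDB*, 12(11), 2019.

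[23] J. Krajíček and P. Pudlák. Propositional proof systems, the consistency of first order theories and the complexity of computations. *Journal of Symbolic Logic*, 1989.

[24] E. Linder, S. Raskhodnikova, A. Smith, and T. Steinke. Privately evaluating untrusted black-box functions. In *STOC*, 2025.

[25] D. Marx. Completely inapproximable monotone and antimonotone parameterized problems. *JCSS*, 2013.

[26] J. Reed and B. C. Pierce. Distance makes the types grow stronger: A calculus for differential privacy. In *ICFP*, 2010.

[27] M. Viderman. A combination of testability and decodability by tensor products. *Random Structures & Algorithms*, 2015.
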